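# A Short Calculus Proof of the Konnov–Yao Existence Theorem for Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

The existence theorem of Konnov and Yao for pseudomonotone generalized vector equilibrium problems on a compact convex set is proved directly, together with its coercive version. The proof uses neither Fan's lemma nor the theorems of Sperner, Brouwer, or Browder. Their place is taken by one change of variables in an integral.

*Key Words:* generalized vector equilibrium problem; pseudomonotone mapping; existence of solutions; change of variables.

## 1. INTRODUCTION

Let $X$ and $Y$ be real topological vector spaces, and let $K\subseteq X$ be nonempty and convex. For a function $f\colon K\times K\to\mathbb R$, the equilibrium problem [1] asks for a point $\bar x\in K$ at which $f(\bar x,\cdot)$ is nonnegative. In the vector version, $f$ becomes a mapping $F\colon K\times K\to\Pi(Y)$, where $\Pi(Y)$ is the family of nonempty subsets of $Y$, and signs are measured by a cone $C(x)\subseteq Y$ that moves with $x$. The *generalized vector equilibrium problem* (GVEP) asks for

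$$\bar x\in K\quad\text{with}\quad F(\bar x,y)\not\subseteq-\operatorname{int}C(\bar x)\qquad\forall y\in K.$$

Konnov and Yao [2, Theorem 3.1] solved GVEP on compact sets under quasiconvexity, continuity, and pseudomonotonicity assumptions. They pass to a dual problem, construct two KKM-maps, and apply Fan's lemma [3]. Related existence theorems [4, 5] rely instead on fixed point theorems of Fan–Browder type [6]. In both approaches the hardest step lies inside the quoted result, which rests in turn on Sperner's lemma or Brouwer's theorem.

The purpose of this note is to give a short proof that includes this step. The point is that the problem only calls for a fixed point of a *smooth map of $\mathbb R^n$ with compact support*. For such maps, a variant of the argument of Milnor [7] and Rogers [8] takes a few lines. We take for granted only standard facts of advanced calculus: the contraction principle, the inverse function theorem, the change of variables formula for diffeomorphisms, Weierstrass approximation, and smooth partitions of unity.

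## 2. PRELIMINARIES

Throughout, $C(x)$ and $D(x)$, for $x\in K$, are convex cones in $Y$ that are proper (different from $Y$) and solid (with nonempty interior). Any such cone $P$ satisfies

$$P+P\subseteq P,\qquad P+\operatorname{int}P\subseteq\operatorname{int}P,\qquad P\cap(-\operatorname{int}P)=\emptyset. \tag{1}$$

Indeed, the first two relations follow from convexity, and failure of the third would give $0\in\operatorname{int}P$, hence $P=Y$.

The hypotheses of [2] are expressed in the following terms.

**DEFINITION 2.1.** Let $F,G\colon K\times K\to\Pi(Y)$. Each condition below is required for all $x,y,w\in K$, and $z$ denotes any point $\alpha x+(1-\alpha)y$ with $0<\alpha<1$.

(i) $G$ is *$D_x$-quasiconvex* if at least one of $G(w,x)$ and $G(w,y)$ is contained in $G(w,z)+D(w)$.

(ii) $F$ is *explicitly $\delta(C_x)$-quasiconvex* if

- (a) at least one of $F(z,x)$ and $F(z,y)$ is contained in $F(z,z)+C(x)$, and
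- (b) $F(z,x)-F(z,y)\subseteq\operatorname{int}C(x)$ implies $F(z,x)\subseteq F(z,z)+\operatorname{int}C(x)$.

(iii) $F$ is *u-hemicontinuous* in its first argument if every open set containing $F(x,w)$ also contains $F(z,w)$ for all $\alpha$ sufficiently close to $1$.

(iv) $G$ is *$F_{(C,D)}$-pseudomonotone* if $F(y,x)\subseteq\operatorname{int}C(x)$ implies $G(x,y)\subseteq-\operatorname{int}D(x)$.

*Remark 2.1.* Condition (iv) is the contrapositive of the one printed in [2]. Condition (ii)(b) is imposed for each $\alpha$ separately, which is how it is used in [2]; see also Remark 3.3.

The next lemma is the smooth case of Brouwer's theorem that we need.

**LEMMA 2.1.** *Every $C^1$ map $\varphi\colon\mathbb R^n\to\mathbb R^n$ with compact support has a fixed point.*

*Proof.* Put $f_t=\mathrm{id}-t\varphi$, and let $B$ be a closed ball of positive radius about $0$ containing the support of $\varphi$. For small $|t|$ the map $t\varphi$ is a contraction, so $f_t$ is a diffeomorphism of $\mathbb R^n$ with positive Jacobian. It fixes every point outside $B$, so it maps $B$ onto $B$. Thus, for small $|t|$ and every polynomial $p$,

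$$\int_B p(f_t(\lambda))\,\det f_t'(\lambda)\,d\lambda=\int_B p(\lambda)\,d\lambda. \tag{2}$$

The left side is a polynomial in $t$, so (2) also holds at $t=1$. By Weierstrass approximation on $B\cup f_1(B)$, it holds at $t=1$ for every continuous $p$.

Take $p=\operatorname{dist}(\cdot,f_1(B))$. The left side is then zero, so $p$ vanishes on $B$. Since $f_1(B)$ is closed, it contains $0$. That is, $\lambda=\varphi(\lambda)$ for some $\lambda$. ∎

Partitions of unity will be used in this form; see [9, Theorem 1.4.5].

**THEOREM 2.1.** *If finitely many open sets $W_i\subseteq\mathbb R^n$ cover a compact set $\Delta$, then there are smooth functions $\varphi_i\ge0$ on $\mathbb R^n$, with compact supports in the respective $W_i$, such that $\sum_i\varphi_i\le1$, with equality on $\Delta$.*

## 3. EXISTENCE RESULTS FOR GVEP

The following is Theorem 3.1 of [2]. There the spaces are also assumed to be Hausdorff and the cones closed; neither assumption is needed.

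**THEOREM 3.1.** *Let $K\subseteq X$ be nonempty, compact, and convex, and let $C(x)$ and $D(x)$ be proper, solid, convex cones in $Y$ for every $x\in K$. Assume that $F,G\colon K\times K\to\Pi(Y)$ have these properties:*

- *$F$ is explicitly $\delta(C_x)$-quasiconvex and u-hemicontinuous in its first argument;*
- *$G$ is $D_x$-quasiconvex and $F_{(C,D)}$-pseudomonotone;*
- *$F(y,y)\subseteq C(x)$ and $G(y,y)\subseteq D(x)$ for all $x,y\in K$;*
- *$U(y)=\{x\in K\mid F(y,x)\subseteq\operatorname{int}C(x)\}$ is open in $K$ for every $y\in K$.*

*Then GVEP has a solution.*

*Proof.* Suppose that it has none. We reach a contradiction in three steps, using (1) without further mention.

(i) *The sets $U(z)$, $z\in K$, cover $K$.*

Given $x\in K$, choose $y$ with $F(x,y)\subseteq-\operatorname{int}C(x)$. By u-hemicontinuity, $F(z,y)\subseteq-\operatorname{int}C(x)$ for some $z=\alpha x+(1-\alpha)y$ with $0<\alpha<1$. Since $F(z,z)\subseteq C(x)$, condition (a) forces $F(z,x)\subseteq C(x)$. Hence $F(z,x)-F(z,y)\subseteq\operatorname{int}C(x)$, and (b) gives $x\in U(z)$.

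(ii) *Some $u\in K$ is a convex combination of points $z$ with $u\in U(z)$.*

By compactness, $K=U(z_0)\cup\dots\cup U(z_n)$, where $n\ge1$ and repetitions are allowed. Write $U(z_i)=K\cap O_i$ with $O_i$ open in $X$. For $\lambda\in\mathbb R^n$ put

$$\lambda_0=1-\lambda_1-\dots-\lambda_n,\qquad h(\lambda)=\sum_{i=0}^n\lambda_iz_i.$$

The open sets $h^{-1}(O_i)$ cover the simplex $\Delta=\{\lambda\mid\lambda_0,\dots,\lambda_n\ge0\}$. Take the corresponding functions $\varphi_0,\dots,\varphi_n$ from Theorem 2.1. By Lemma 2.1, the map $(\varphi_1,\dots,\varphi_n)\colon\mathbb R^n\to\Delta$ has a fixed point $\lambda$. As $\lambda\in\Delta$, we have $\lambda_i=\varphi_i(\lambda)$ for $i=0$ as well. Therefore the point $u=h(\lambda)\in K$ lies in $U(z_i)$ whenever $\lambda_i>0$.

(iii) *No such $u$ exists.*

The set $Q=\{y\in K\mid G(u,y)\not\subseteq D(u)\}$ is convex: by $D_x$-quasiconvexity, if a point of a segment in $K$ lies outside $Q$, so does one of the endpoints. If $u\in U(z)$, pseudomonotonicity gives $G(u,z)\subseteq-\operatorname{int}D(u)$, so $z\in Q$. Step (ii) now yields $u\in Q$, contrary to $G(u,u)\subseteq D(u)$. ∎

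The coercive version [2, Theorem 3.2] follows in the same way.

**THEOREM 3.2.** *Keep the hypotheses of Theorem 3.1, but let $K$ be closed instead of compact. Assume that $K\setminus M\subseteq U(\bar y)$ for some compact $M\subseteq X$ and some $\bar y\in K$. Then GVEP has a solution.*

*Proof.* Compactness served only to extract a finite subcover in Step (ii). Now $K\setminus U(\bar y)$ is a closed subset of $M$, so finitely many sets $U(z)$ cover it. Together with $U(\bar y)$, they cover $K$. ∎

*Remark 3.1.* (i) Step (i) is the Minty-type argument of [2, Lemma 2.1], given here in full. Step (iii) replaces the two KKM-maps of [2] by one convex set. The use of a partition of unity in Step (ii) is Browder's device [6], arranged here to produce a smooth map with compact support. Step (ii) and Lemma 2.1 together replace the chain behind the original proof: fine triangulations, Sperner's lemma, the KKM theorem, and Fan's lemma.

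(ii) Continuing a polynomial identity from small $t$ is Milnor's idea [7], in the form given to it by Rogers [8]; see also Krylov [10]. Formula (2) at $t=1$ and its connection with Brouwer's theorem are known from Báez-Duarte [11] and Lax [12]. Lemma 2.1 combines the two ideas by inserting a polynomial weight $p$ into the Milnor–Rogers integral. This avoids the retraction onto a sphere used in [8] and the determinant identity and integration by parts used in [12]. Because our map is smooth from the start, the usual passage from smooth to continuous maps also disappears.

*Remark 3.2.* Every proof of Theorem 3.1 must contain or quote something as strong as Brouwer's theorem. Suppose that $K\subseteq\mathbb R^m$ is nonempty, compact, and convex, and that $g\colon K\to K$ is continuous and has no fixed point. Set

$$F(x,y)=G(x,y)=\{y-x\},\qquad C(x)=D(x)=\{v\in\mathbb R^m\mid\langle x-g(x),v\rangle\ge0\}.$$

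The quasiconvexity conditions hold because $x-z=(1-\alpha)(x-y)$, $y-z=-\alpha(x-y)$, and the cones are half-spaces. The remaining hypotheses are immediate. A solution $\bar x$ satisfies $\langle\bar x-g(\bar x),y-\bar x\rangle\ge0$ for all $y\in K$, which is false for $y=g(\bar x)$.

*Remark 3.3.* The wording of [2, Definition 2.1(ii)] might also be read as requiring the conclusion of (b) only when its premise holds for all $\alpha$ simultaneously. The proof in [2] does not use that reading, and the theorem would be false under it.

To see this, let $K=\operatorname{conv}\{e_1,e_2,e_3\}\subseteq\mathbb R^3$, $Y=\mathbb R$, $C(x)=D(x)=[0,\infty)$, and $G=0$. Put $F(x,e_i)=\min\{x_i-\frac12,0\}$, and $F(x,y)=0$ when $y$ is not a vertex. Condition (a) holds because every $z\in[e_i,e_j]$ has $z_i\ge\frac12$ or $z_j\ge\frac12$. The premise of (b) fails for $z$ near $y$, so the weakened condition is vacuous. The other hypotheses are clear, since $F\le0$, $F(y,y)=0$, and $F(\cdot,y)$ is continuous. Yet every $x\in K$ has a coordinate $x_i\le\frac13$, so GVEP has no solution.
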